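# The migration cost of distributed dynamic speed scaling

Claude

*Autonomous unpublished manuscript*

***Abstract—* Clusters of speed-scalable processors can minimize their joint energy bill by repeatedly passing load to neighbors with lower marginal cost. The IDC algorithm of Stanojevic and Shorten does this and is known to converge, but every iteration migrates load. We bound the total load it moves, over all edges and all time, independently of the cost functions. We assume differentiable convex costs, an attained optimum and the usual stability condition on the gain. For fixed costs on a connected graph with $N$ nodes, IDC moves at most $O(\tau^4\log^5N)$ times the load that is initially misplaced, where $\tau$ is the maximum degree divided by the Laplacian spectral gap. On bounded-degree expanders the worst-case factor is thus polylogarithmic, and we show that it is $\Omega(\log^2N)$. If the costs may change in every round, the worst-case ratio to the movement of the optimum lies, on every connected graph, between the maximum hitting time of the random walk and twice that time. Finally, exact pairwise equalization on the complete graph, in an unrestricted order, can lose a factor approaching $2^{N-2}$, even for cubic costs.**

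## I. Introduction

Geographically spread computing platforms pay different and changing prices for electricity, and the power drawn by a speed-scalable cluster is a convex function of its load. It therefore pays to shift work between clusters. Stanojevic and Shorten [1] proposed doing so with no controller and no global computation. In their Implicit Distributed Coordination algorithm (IDC), each cluster repeatedly passes load to the neighbors whose marginal cost is lower than its own. They proved convergence under a bound on the gain.

Every iterate of such a scheme serves the whole demand and can be deployed at once. It has to be deployed if marginal costs are measured at the current load instead of being read from a model. But then every iteration migrates work, and the same work may be shuttled around the network many times before it settles. The model of [1] leaves this expense out.

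A convergence rate does not control it well. Summing a geometric rate gives a bound that grows with the ratio between the largest and smallest curvature of the costs. In [1], a cluster's cost is linear until all its processors are on, and its capacity is enforced by a logarithmic barrier, so this ratio is enormous. We ask for a bound that depends on the network alone.

### A. Problem formulation

Let $G$ be a connected simple graph with $N\ge2$ nodes, edge set $E$, degrees $d_i$ and maximum degree $d$. Let $L$ be its Laplacian and $\lambda_2$ the smallest positive eigenvalue of $L$. Put

$$\tau=d/\lambda_2,\qquad \Lambda=1+\ln N .$$

The parameter $\tau$ is bounded on complete graphs and on bounded-degree expanders.

Cluster $i$ serves load $D_i$ at cost $f_i(D_i)$, where $f_i:\mathbb R\to\mathbb R$ is differentiable and convex. The goal is to minimize $\sum_if_i(D_i)$ subject to $\sum_iD_i=D$. Starting from any allocation $\mathbf D(0)$ with total $D$, IDC with gain $\eta>0$ iterates

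$$D_i(t+1)=D_i(t)+\eta\sum_{j\sim i}\big(f_j'(D_j(t))-f_i'(D_i(t))\big).\tag{1}$$

We make two assumptions.

- **(A1)** Each $\eta f_i'$ is Lipschitz with constant at most $1/(2d_i)$.
- **(A2)** An optimal allocation $\mathbf D^*$ exists. Its marginal costs then have a common value $q^*$.

The *migration* of IDC and the initial *imbalance* are

$$M=\sum_{t\ge0}\sum_{ij\in E}\eta\,\big|f_i'(D_i(t))-f_j'(D_j(t))\big|,\qquad I=\tfrac12\|\mathbf D(0)-\mathbf D^*\|_1 .$$

Any procedure that reaches $\mathbf D^*$ moves at least $I$. We study the ratio $M/I$.

*Comment 1:* These assumptions cover the barrier costs of [1] under the gain condition (12) of that paper. That condition gives (A1) on the loads whose marginal cost lies between the smallest and largest initial marginal cost. The iterates never leave this range [1, Appendix A]. Extending each $f_i'$ affinely outside it, with a small positive slope, changes neither the iterates nor the optimum.

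### B. Our contributions

- **Fixed costs.** Under (A1) and (A2), $M=O(\tau^4\Lambda^5)\,I$ (Theorem 1). No strict convexity, homogeneity or bound on price ratios is needed. On every bounded-degree graph, some quadratic costs force $M=\Omega(\log^2N)\,I$ (Proposition 1).
- **Changing costs.** If (A1) and (A2) hold in every round, the migration is at most $2t_{\rm hit}$ times the sum of the initial imbalance and the movement of the optimum. Here $t_{\rm hit}\ge N-1$ is the maximum hitting time of $G$. This is tight within a factor of two on every connected graph (Theorem 2).
- **Unrestricted asynchrony.** Moving load only toward lower marginal cost does not ensure either bound. On the complete graph, exact pairwise equalization in a bad order loses an exponential factor (Theorem 3).

Theorem 1 is the main result, and it concerns IDC without modification.

### C. Related work

IDC belongs to the center-free methods of Ho, Servi and Suri [2]. Convergence rates for distributed resource allocation are given in [3], [4].

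The closest earlier result is due to Rabani, Sinclair and Wanka [5]. For identical quadratic costs, IDC is linear diffusion, and their bound on its *local divergence* gives $M=O(\tau\log N)\,I$. Related estimates for linear diffusion, including heterogeneous speeds, appear in [6], [7]. These arguments use linearity, and the heterogeneous bounds depend on the speeds. The net flow of diffusion is known to be $\ell_2$-optimal [8], but net flow ignores movement back and forth.

In edge-flow variables, (1) is gradient descent and $M$ is the $\ell_1$ length of its trajectory. For general convex objectives, the length bounds in [9] depend on a condition number or exponentially on the dimension. We know of no earlier cost-independent polynomial bound for (1) with general convex costs.

We borrow several ideas. The potential in Theorem 2 is that of Coppersmith, Tetali and Winkler [10] for two random walks scheduled by an adversary. Diffusion with controlled updates is studied in [11]. The functional $\Phi_\delta$ in the Appendix is a variant of the $K$-functional of interpolation theory [12]. Its minimizer solves an obstacle problem, as for the divisible sandpile [13], and we use it like a Calderón–Zygmund decomposition.

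## II. Diffusion with variable holding times

Call a diagonal matrix $H$ *admissible* if $0\le H_i\le1/(2d_i)$ for all $i$. A *diffusion* is a sequence of zero-sum vectors with

$$y(t+1)=K(t)y(t),\qquad K(t)=\mathrm{Id}-LH(t),$$

where every $H(t)$ is admissible. Node $i$ sends the fraction $H_i$ of its signed content to each neighbor and keeps the rest. Thus $K(t)$ is nonnegative with unit column sums.

Write $y_+$ and $y_-$ for the positive and negative parts of $y$. Put $\mathcal E(y)=\langle y,L^+y\rangle$, where $L^+$ is the pseudoinverse.

**Lemma 1:** Let $y$ be a diffusion, let $T\ge1$, and put $\sigma_i(t)=\prod_{s<t}(1-d_iH_i(s))$.

(a) There are $\kappa_i\ge0$ with $2\sum_i\kappa_i=\|y(0)\|_1-\|y(T)\|_1$ such that
$$y_i(t)_\pm\ge\sigma_i(t)\,y_i(0)_\pm-\kappa_i\qquad(t\le T).$$

(b) $\mathcal E(y(0))-\mathcal E(y(T))\ge\sum_{t<T}\sum_iH_i(t)\,y_i(t)^2$.

*Proof:* Let $\kappa(t)$ be the entrywise minimum of $K(t)y(t)_+$ and $K(t)y(t)_-$. Then $y(t+1)_\pm=K(t)y(t)_\pm-\kappa(t)$. Part (a) follows by induction, with $\kappa_i=\sum_{t<T}\kappa_i(t)$.

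For (b), expand $\mathcal E(Ky)=\mathcal E(y)-2\langle Hy,y\rangle+\langle Hy,LHy\rangle$. The last term is at most $2\sum_id_iH_i^2y_i^2\le\langle Hy,y\rangle$. ∎

We use the standard bounds $N^{-2}\le\lambda_2\le2d$, which give $\frac12\le\tau\le N^3$. Also, every vector $w$ with mean $\bar w$ satisfies

$$\|w-\bar w\mathbf 1\|_1\le\frac{\Lambda}{\lambda_2}\|Lw\|_1.\tag{2}$$

Indeed, $w-\bar w\mathbf 1=\int_0^\infty e^{-sL}Lw\,ds$, and the integrand has $\ell_1$ norm at most $\min\{1,\sqrt Ne^{-\lambda_2s}\}\|Lw\|_1$.

To apply this to IDC, put

$$x=\mathbf D-\mathbf D^*,\qquad h_i(s)=\eta\big(f_i'(D_i^*+s)-q^*\big),\qquad q_i=h_i(x_i).$$

Each $h_i$ is nondecreasing and $1/(2d_i)$-Lipschitz, with $h_i(0)=0$. Equation (1) becomes $x(t+1)=x(t)-Lq(t)$.

Taking $H_i=h_i(x_i)/x_i$, or zero if $x_i=0$, shows that $x$ is a diffusion. Hence $\|x(t)_\pm\|_1\le I$ for all $t$. Now let

$$u(t)=x(t+1)-x(t)=-Lq(t),\qquad R(t)=\|u(t)\|_1 .$$

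For fixed costs, $u$ is also a diffusion: take $H_i(t)$ to be the slope of $h_i$ between $x_i(t)$ and $x_i(t+1)$, or zero if these coincide. In particular, $R$ is nonincreasing.

## III. Migration across distributed clusters

### A. Fixed costs

**Theorem 1:** There is an absolute constant $C$ such that, for every connected graph, all fixed costs satisfying (A1) and (A2), and every initial allocation,

$$\sum_{t\ge0}\|\mathbf D(t+1)-\mathbf D(t)\|_1\le C\tau^3\Lambda^4I,\qquad M\le C\tau^4\Lambda^5I .$$

*Proof:* See the Appendix. ∎

The proof divides time into phases in which $R$ halves. Within a phase, the distance traveled is comparable to the diameter of the trajectory, so rapid oscillation cannot persist. The number of phases is unbounded, however, and later phases may last far longer than earlier ones. To sum over them, we use the fact that a late phase works at marginal costs very close to $q^*$. Capacity available at those marginal costs must already have been absorbing load in the earlier phases.

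**Corollary 1:** Under the same assumptions, $\mathbf D(t)$ converges to an optimal allocation. If $\bar f'(t)$ is the mean marginal cost in round $t$, then

$$\sum_i\big|f_i'(D_i(t))-\bar f'(t)\big|\le\frac{C\tau^4\Lambda^5I}{\eta d\,(t+1)} .$$

*Proof:* Since $R$ is nonincreasing, $(t+1)R(t)\le C\tau^3\Lambda^4I$. Apply (2) to $q(t)$. The trajectory has finite length, so it converges, and its limit has equal marginal costs. ∎

Logarithmic factors are necessary.

**Proposition 1:** Suppose $G$ has a set $S$ of $n\ge2$ nodes at pairwise distance at least $r\ge1$. Then some fixed quadratic costs satisfying (A1) and (A2), and some initial allocation, give $I=1$ and $M\ge r\ln n$.

*Proof:* Fix $s\in S$. For nonempty $A\subseteq S$, let $\mu_A$ be the law of the first node of $A$ visited by simple random walk from $s$. Put $S_n=S$. Obtain $S_{k-1}$ from $S_k$ by deleting a node $v_k$ of largest $\mu_{S_k}$-mass. This mass is at least $1/k$, and it is $1$ for $v_n=s$. Let $S_1=\{v_1\}$.

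Take $x(0)=e_s-e_{v_1}$ and $h_i(z)=H_iz$. Set $H_i=1/(2d)$ outside $S$ and $H_{v_k}=\epsilon^{n-k+1}/(2d)$, and let $\epsilon\to0$.

Put $n_k=\lceil\epsilon^{-(n-k+1/2)}\rceil$. By Lemma 1(b), some $t_k\in[n_k,2n_k)$ satisfies $\sum_iH_ix_i(t_k)^2=O(1/n_k)$. Hence $x(t_k)=o(1)$ outside $S_k$. Also, $W=\sum_{t<t_k}q(t)$ is $o(1)$ on $S_k$.

Pair the identity $x(t_k)=x(0)-LW$ with a function that is harmonic outside $S_k$ and equals the indicator of one node on $S_k$. The term $LW$ contributes $o(1)$, so

$$x(t_k)=\mu_{S_k}-e_{v_1}+o(1).$$

The function $(r-\mathrm{dist}(\cdot,v_k))_+$ changes by at most one along an edge and vanishes on $S\setminus\{v_k\}$. Pairing it with $x(t_k)-x(t_{k-1})$ shows that the migration during $[t_k,t_{k-1})$ is at least $r\mu_{S_k}(v_k)-o(1)$. These intervals are disjoint. Therefore $M\ge r\sum_{k=1}^{n-1}1/k-o(1)$, which exceeds $r\ln n$ for small $\epsilon$. ∎

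On the complete graph this gives $M\ge I\ln N$. For fixed $d$, a greedy choice gives $r=\lfloor\frac12\log_dN\rfloor$ and $n\ge\sqrt N$, so $M=\Omega(\log^2N)\,I$.

### B. Changing costs

Now let round $t$ use costs $f_{i,t}$, with an optimal allocation $\mathbf D^*(t)$. A controller that follows these allocations must move at least

$$V=\tfrac12\|\mathbf D(0)-\mathbf D^*(0)\|_1+\tfrac12\sum_t\|\mathbf D^*(t+1)-\mathbf D^*(t)\|_1 .$$

Let $\mathrm{hit}(i,j)$ be the expected time for simple random walk from $i$ to reach $j$, and let $t_{\rm hit}$ be its maximum. The commute-time identity and Foster's theorem [14] give $N-1\le t_{\rm hit}\le2\tau N$.

**Theorem 2:** If (A1) and (A2) hold in every round, then $M\le2t_{\rm hit}V$. For every connected graph and every $c<t_{\rm hit}$, some such sequence of quadratic costs, with a unique optimum that never moves, gives $M>cV$.

*Proof:* With $x(t)=\mathbf D(t)-\mathbf D^*(t)$, we have

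$$x(t+1)=K(t)x(t)+\mathbf D^*(t)-\mathbf D^*(t+1)$$

for admissible matrices $H(t)$. The flows are the edge differences of $H(t)x(t)$. Fix these matrices. A zero-sum vector of norm $2w$ is a nonnegative combination of vectors $e_i-e_j$ with total weight $w$. By linearity and the triangle inequality, it suffices to bound by $2t_{\rm hit}$ the migration of a diffusion $y$ started at $e_i-e_j$.

Start tokens $X$ and $Y$ at $i$ and $j$. In round $t$, let $X$ jump to each of its neighbors with probability $H_X(t)$, and let $Y$ jump to each of its neighbors with probability $H_Y(t)$. Admissibility lets us make all these events mutually exclusive. Stop when $X=Y$.

Then $y(t)=\mathbb E(e_{X_t}-e_{Y_t})$. The migration in round $t$ is at most $\mathbb E[(d_XH_X+d_YH_Y)\mathbf 1_{X\ne Y}]$, which is the probability of a jump. It remains to bound the expected number of jumps.

We use the identity from [10],

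$$\mathrm{hit}(i,j)+\mathrm{hit}(j,k)+\mathrm{hit}(k,i)=\mathrm{hit}(i,k)+\mathrm{hit}(k,j)+\mathrm{hit}(j,i),$$

and the fact that $\sum_k\pi_k\mathrm{hit}(i,k)$ does not depend on $i$, where $\pi$ is the stationary law [14]. Put $\gamma(j)=\sum_k\pi_k\mathrm{hit}(k,j)$. Averaging the identity over $k$ shows that

$$F(i,j)=\mathrm{hit}(i,j)-\gamma(j)+\max_k\gamma(k)$$

is symmetric. It lies in $[0,2t_{\rm hit}]$. While $X\ne Y$, a jump of either token lowers $F(X,Y)$ by one in expectation. This proves the upper bound.

For the lower bound, choose $i,j$ attaining $t_{\rm hit}$. Take $x(0)=e_i-e_j$ and $f_{k,t}(z)=H_k(t)(z-D_k^*)^2/(2\eta)$, so that $V=1$. Cycle through the nodes $k\ne j$, one per round. Give the current node $H_k=1/(2d_k)$ and all other nodes $H=\epsilon$.

At $\epsilon=0$, the migration in each round equals the probability that a random walk from $i$, stopped at $j$, jumps in that round. Its sum over a long enough finite horizon exceeds $c$. By continuity, the same holds for small $\epsilon>0$. ∎

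### C. Asynchronous exchange

An *exchange* on an edge redistributes the load of its endpoints so that their marginal costs become equal. It never increases the total cost.

**Theorem 3:** Let $\alpha>1$, $N\ge2$ and $c<2^{N-2}$. On the complete graph there are costs $f_i(z)=\nu_iz^\alpha$ for $z\ge0$, a positive initial allocation with $I>0$, and a finite sequence of exchanges that moves more than $cI$.

*Proof:* Put $m_i=\nu_i^{-1/(\alpha-1)}$ and call $D_i/m_i$ the level of node $i$. An exchange replaces two levels by their $m$-weighted mean. For $N=2$, one exchange moves exactly $I$.

Given an instance and a sequence on $N-1$ nodes, add node $N$ with weight $\epsilon$, initially at the optimal level. This leaves $I$ unchanged. Replace every exchange $ij$ by $r$ repetitions of the two exchanges $iN$ and $Nj$.

As $r\to\infty$, this block equalizes the three levels. All levels stay within their initial range, so node $N$ always holds $O(\epsilon)$ load. Letting $r\to\infty$ and then $\epsilon\to0$, the loads of the old nodes after each block converge to their loads in the original sequence.

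During a block, the load crossing $iN$ is at least the absolute change in $D_i$, and likewise for $Nj$ and $D_j$. Each of these changes tends to the amount moved by the original exchange. Thus the migration at least doubles in the limit, and induction finishes the proof. ∎

*Comment 2:* For $\alpha=2$, an exchange is exactly the update of the asynchronous algorithm A-IDC in [1]. That algorithm activates each edge once per time interval, and the sequence above does not. Theorem 3 therefore makes no claim about that schedule.

## IV. Implementation issues

*Comment 3:* Electricity prices are often constant over an epoch much longer than the update interval. Theorem 1 then bounds the migration in each epoch in terms of the imbalance at its start. Theorem 2 applies however often the prices change.

*Comment 4:* If the cost functions are known, IDC can be run on virtual loads and the result deployed afterwards. On expanders, Theorem 1 shows that deploying every iterate loses only a polylogarithmic factor against any such plan.

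*Comment 5:* Our results assume divisible load, exact marginal costs and no communication delay.

## V. Conclusions

For fixed convex costs satisfying (A1) and (A2), IDC on an expander moves within a polylogarithmic factor of the least possible load, however badly the costs are conditioned. The guarantee is lost if the costs change freely, when the worst-case factor is of the order of the hitting time. It is also lost under pairwise exchanges in an arbitrary order, when the factor can be exponential.

We do not claim that the exponents in Theorem 1 are sharp. On bounded-degree expanders, the correct power of $\log N$ lies between two and five. The correct dependence on $\tau$, and the migration of A-IDC under its once-per-interval schedule, remain open.

## Appendix: Proof of Theorem 1

Steps 1 and 2 concern arbitrary diffusions. The remaining steps use that the costs are fixed. All implied constants are absolute.

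**Step 1. Splitting off a diffuse part.** For a zero-sum vector $y$ and $\delta>0$, define

$$\Phi_\delta(y)=\min\Big\{\|y-w\|_1+\frac{\mathcal E(w)}{2\delta}\;:\;\sum_iw_i=0\Big\}.$$

Evolving $w$ and $y-w$ by the same matrices and applying Lemma 1 shows that $\Phi_\delta$ is nonincreasing along every diffusion.

**Lemma 2:** The minimum is attained at a vector $w^\delta$ such that each $w_i^\delta$ lies between $0$ and $y_i$, and $|w_i^\delta|\le2d\delta$. Moreover,

$$\|y\|_1-N^2\delta\le\Phi_\delta(y)\le\min\Big\{\|y\|_1,\ \frac{N^2\|y\|_1^2}{2\delta}\Big\}.\tag{3}$$

*Proof:* Let $\psi$ maximize $\langle y,\psi\rangle-\frac12\langle\psi,L\psi\rangle$ over $\|\psi\|_\infty\le\delta$, and put $w^\delta=L\psi$. Clearly $|w_i^\delta|\le2d\delta$.

If $|\psi_i|<\delta$, optimality gives $w_i^\delta=y_i$. If $\psi_i=\delta$, it gives $w_i^\delta\le y_i$, and $w_i^\delta\ge0$ because $\psi$ has a maximum at $i$. The case $\psi_i=-\delta$ is symmetric.

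For every zero-sum $w$ and every $\psi'$ with $\|\psi'\|_\infty\le\delta$,

$$\delta\|y-w\|_1+\tfrac12\mathcal E(w)\ge\langle y-w,\psi'\rangle+\langle w,\psi'\rangle-\tfrac12\langle\psi',L\psi'\rangle .$$

The right side does not depend on $w$, and equality holds at $(w^\delta,\psi)$. So $w^\delta$ is a minimizer. Taking $\psi'=\delta\,\mathrm{sign}(y)$ gives the lower bound in (3). The choices $w=0$ and $w=y$ give the upper bounds. ∎

**Step 2. A diffusion that keeps its norm must accumulate.**

**Lemma 3:** There is an absolute constant $C_1\ge1$ with the following property. Let $y$ be a diffusion with $\rho/2<\|y(t)\|_1\le\rho$ throughout an interval of $T\ge1$ rounds. Suppose $\|\sum_{t\in J}y(t)\|_1\le\Delta$ for every subinterval $J$. Then

$$\rho T\le C_1\tau^2\Lambda\,\Delta .$$

*Proof:* Use the scales $\mathcal D=\{2^k\rho:k\in\mathbb Z,\ |k|\le\lceil\log_2(8N^2)\rceil\}$, whose number is $n=O(\Lambda)$. Put

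$$\Psi(y)=\sum_{\delta\in\mathcal D}\big(\Phi_\delta(y)+\|y\|_1\big).$$

This potential is nonnegative and nonincreasing, and it starts at a value at most $2n\rho$.

Consider a block of $T_0$ rounds inside the interval, and relabel its first round as $0$. Write $[\Phi_\delta]$, $[\Psi]$ and $[\ell_1]$ for the decreases of $\Phi_\delta(y)$, $\Psi(y)$ and $\|y\|_1$ from time $0$ to time $T_0$. Let $w^\delta$ be the minimizers for $y(0)$, and put

$$\omega_i=\sum_{\delta\in\mathcal D}(w_i^\delta)^2/\delta .$$

*The weights $\omega_i$.* Using $w^\delta$ in the definition of $\Phi_{\delta/2}$ gives $\mathcal E(w^\delta)/\delta\ge2(\Phi_{\delta/2}-\Phi_\delta)$ at $y(0)$. The sum over $\mathcal D$ telescopes. By (3), the value of $\Phi$ at half the smallest scale is at least $\frac78\|y(0)\|_1$, and its value at the largest scale is at most $\frac1{16}\|y(0)\|_1$. Since $\|w\|_2^2\ge\lambda_2\mathcal E(w)$, we obtain the first of the bounds

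$$\sum_i\omega_i\ge\lambda_2\rho/2,\qquad \omega_i\le8d\,|y_i(0)|.\tag{4}$$

The second follows from $|w_i^\delta|\le\min\{|y_i(0)|,2d\delta\}$ by summing two geometric series.

Call node $i$ *slow* if $\sigma_i(T_0)\ge\frac12$, and *fast* otherwise.

*Slow nodes.* Apply Lemma 1(a) to $y$ on the block. If $i$ is slow and $\kappa_i<|y_i(0)|/4$, then $y_i(t)$ keeps its sign and has size at least $|y_i(0)|/4$ throughout the block. So every slow node satisfies

$$|y_i(0)|\le4\kappa_i+\frac4{T_0}\Big|\sum_{t<T_0}y_i(t)\Big|.$$

Together with (4), this gives

$$\sum_{i\text{ slow}}\omega_i\le16d\,[\ell_1]+32d\Delta/T_0.\tag{5}$$

*Fast nodes.* Fix $\delta$. Let $w(t)$ be the diffusion started at $w^\delta$ with the same matrices as $y$. Let $\kappa_i'$ be its numbers from Lemma 1(a), and put $Q_i=\sum_{t<T_0}H_i(t)w_i(t)^2$.

By Lemma 2, $\|y(0)\|_1=\|w(0)\|_1+\|y(0)-w(0)\|_1$. Since $\|y-w\|_1$ is nonincreasing, $\|w\|_1$ falls by at most $[\ell_1]$. Also, $w(T_0)$ is a candidate in the definition of $\Phi_\delta(y(T_0))$. Lemma 1 therefore gives

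$$2\sum_i\kappa_i'\le[\ell_1],\qquad\sum_iQ_i\le2\delta\,[\Phi_\delta].\tag{6}$$

Let $i$ be fast, and let $t'\le T_0$ be the first time with $\sigma_i(t')<\frac12$. Then $\sum_{t<t'}d_iH_i(t)\ge1-\sigma_i(t')>\frac12$. There are two cases.

- If $\kappa_i'<|w_i^\delta|/4$, then $|w_i(t)|\ge|w_i^\delta|/4$ for all $t<t'$, so $(w_i^\delta)^2\le32dQ_i$.
- Otherwise, $(w_i^\delta)^2\le8d\delta\kappa_i'$ by Lemma 2.

Using (6),

$$\sum_{i\text{ fast}}(w_i^\delta)^2/\delta\le64d\,[\Phi_\delta]+4d\,[\ell_1].\tag{7}$$

*Counting blocks.* Sum (7) over $\mathcal D$, add (5), and compare with (4). This yields

$$\frac{\rho}{2\tau}\le\frac{32\Delta}{T_0}+64\,[\Psi].$$

Choose $T_0=\lceil128\tau\Delta/\rho\rceil$. Every block then lowers $\Psi$ by at least $\rho/(256\tau)$, so $T<(512n\tau+1)T_0$. A single round shows that $\Delta>\rho/2$, whence $T_0\le256\tau\Delta/\rho$. The lemma follows. ∎

**Step 3. Cutting the load at a marginal cost.** Return to IDC and fix $\theta>0$. The set $Z_i=\{s:|h_i(s)|\le\theta\}$ is a closed interval containing $0$. Let $z_i$ be its nearest point to $x_i$, and write

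$$a=(x-z)_+,\qquad b=(x-z)_-,\qquad m=\|a\|_1+\|b\|_1 .$$

Put $\hat a_i=(q_i-\theta)_+$ and $\hat b_i=(-q_i-\theta)_+$.

**Lemma 4:** We have $a(t+1)\le a(t)-L\hat a(t)$, and likewise for $b$. In particular, $m$ is nonincreasing. For $s\le s'$,

$$\sum_{t=s}^{s'-1}\|z(t+1)-z(t)\|_1\le m(s)+2N^2\theta\,(s'-s).\tag{8}$$

*Proof:* Put $c_i=h_i(z_i)$, so that $q=c+\hat a-\hat b$. Then $x(t+1)=z'+a'-b'$, where

$$z'=z-Lc,\qquad a'=a-L\hat a,\qquad b'=b-L\hat b .$$

The Lipschitz bound gives $d_i\hat a_i\le a_i$, so $a'\ge0$. Similarly $b'\ge0$.

The map $s\mapsto s-d_ih_i(s)$ is nondecreasing. If $Z_i$ has a finite upper endpoint $e$, then $h_i(e)=\theta$, and so $z_i'\le e-d_i\theta+d_i\theta=e$. The same argument at the lower endpoint shows that $z_i'\in Z_i$.

It follows that $a(t+1)\le a'$ and $b(t+1)\le b'$. The vectors $a'$ and $b'$ have the same totals as $a(t)$ and $b(t)$. Finally,

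$$z(t+1)-z(t)=-Lc+\big(a'-a(t+1)\big)-\big(b'-b(t+1)\big),$$

and this has norm at most $2N^2\theta+m(t)-m(t+1)$. ∎

**Step 4. Phases.** We may assume $R(0)>0$. For integers $p\ge0$, put

$$\rho_p=2^{-p}R(0),\qquad t_p=\min\{t:R(t)\le\rho_p\},\qquad T_p=t_{p+1}-t_p .$$

Sums of $u$ over intervals are differences of $x$, so they have norm at most $4I$. Lemma 3, applied to finite parts of a phase, gives $T_p\le4C_1\tau^2\Lambda I/\rho_p$. Thus every $t_p$ is finite, and $t_{p+1}\le8C_1\tau^2\Lambda I/\rho_p$.

Set

$$B=16C_1N^2\tau^2\Lambda,\qquad\theta_p=\rho_p/B,\qquad\ell=\lceil\log_2(2N^2B)\rceil=O(\Lambda).$$

Let $z^p$ be the vector $z$ of Step 3 for $\theta=\theta_p$, and let $m_p$ be the corresponding value of $m(t_p)$. We record three facts.

First, Lemma 4 shows that the $\ell_1$ diameter of $\{x(t):t_p\le t\le t_{p+1}\}$ is at most $3m_p+2N^2\theta_pT_p$. Lemma 3 then gives $\rho_pT_p\le3C_1\tau^2\Lambda m_p+\rho_pT_p/8$. Hence

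$$\sum_tR(t)\le\sum_p\rho_pT_p\le4C_1\tau^2\Lambda\sum_pm_p.\tag{9}$$

Second, $2N^2\theta_pt_{p+1}\le I$, and $\|z^p(0)\|_1+m(0)=2I$. Applying (8) from time zero gives

$$\sum_i\max_{t\le t_{p+1}}|z_i^p(t)|\le3I.\tag{10}$$

Third, $x(t)$ has a nonnegative and a nonpositive entry, and so does $q(t)$. Since $\|q-\bar q\mathbf 1\|_2\le R/\lambda_2\le N^2R$, we get

$$|q_i(t_p)|\le2N^2\rho_p\le2^\ell\theta_p.\tag{11}$$

Now put $X_i^\pm=\sup_px_i(t_p)_\pm$. The number $m_p$ is the total length, over all $i$, of the set of $s$ between $0$ and $x_i(t_p)$ with $|h_i(s)|>\theta_p$. By (11), such an $s$ satisfies $\theta_p<|h_i(s)|\le2^\ell\theta_p$. For fixed $i$ and $s$, this holds for at most $\ell$ values of $p$. Therefore

$$\sum_pm_p\le\ell\sum_i(X_i^++X_i^-).\tag{12}$$

**Step 5. Few nodes carry a large surplus at the start of any phase.**

**Lemma 5:** For $v>0$, the set $U=\{i:x_i(t_p)\ge v\text{ for some }p\}$ has $O(\tau\Lambda I/v)$ elements.

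*Proof:* Let $k=|U|$. We may assume $k>24I/v$. For $i\in U$, let $p_i$ be the least $p$ with $\theta_p<h_i(v/2)$, or $\infty$ if there is none. For every integer $P\ge0$:

$(*)$ At most $6I/v$ nodes with $p_i\ge P$ satisfy $x_i(t)\ge v/2$ at some time $t\le t_P$.

For $P=0$, this follows from $\|x(0)_+\|_1=I$. For $P\ge1$, such a node has $h_i(v/2)\le\theta_{P-1}$, so $z_i^{P-1}(t)\ge v/2$, and (10) applies.

Taking $P$ large in $(*)$ shows that fewer than $k/4$ nodes have $p_i=\infty$. We can therefore fix a finite median $P$: at least $k/2$ nodes have $p_i\le P$, and at least $k/2$ have $p_i\ge P$.

By $(*)$, there is a set $A$ of at least $k/4$ nodes with $p_i\ge P$ and $x_i(t)<v/2$ for all $t\le t_P$. We count the nodes with $p_i\le P$ in three groups, which together cover them.

*(i) Nodes that reach $v$ at a time $t_p$ with $p>P$.* By (11), $\theta_P<h_i(v/2)\le2^\ell\theta_p$, so $p<P+\ell$. At any one time, at most $I/v$ nodes have $x_i\ge v$. This group has at most $\ell I/v$ nodes.

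*(ii) Nodes with $p_i=P$ that reach $v$ by time $t_P$.* By $(*)$, there are at most $6I/v$ of these.

*(iii) Nodes with $p_i<P$ that reach $v$ by time $t_P$.* This group is empty unless $P\ge1$. Apply Step 3 with $\theta=\theta_{P-1}$, and put $W=\sum_{t<t_P}\hat a(t)$. A node in the group has $h_i(v/2)>\theta$, so $a_i(t)\ge v/2$ at some time $t\le t_P$. Lemma 4 gives

$$v/2\le a_i(0)+\sum_{j\sim i}W_j.\tag{13}$$

Lemma 4 also gives $LW\le a(0)$ entrywise. Since $LW$ has zero sum, $\|LW\|_1\le2I$. By (2), $\|W-\bar W\mathbf 1\|_1\le2\Lambda I/\lambda_2$.

On $A$ we have $q_i(t)\le h_i(v/2)\le\theta$ up to time $t_P$, so $W$ vanishes there. Hence $(k/4)\bar W\le2\Lambda I/\lambda_2$. Consequently,

$$\sum_{i\in U}\sum_{j\sim i}W_j\le dk\bar W+d\,\|W-\bar W\mathbf 1\|_1\le10\tau\Lambda I .$$

Summing (13) shows that the group has at most $(2+20\tau\Lambda)I/v$ nodes.

Adding the three groups gives $k/2\le(\ell+8+20\tau\Lambda)I/v$. ∎

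**Step 6. Conclusion.** Every $X_i^+$ is at most $I$. Integrating Lemma 5 over $v\in[I/N,I]$, and using the trivial bound $N$ for smaller $v$, gives

$$\sum_iX_i^+\le I+O(\tau\Lambda I\ln N)=O(\tau\Lambda^2I).$$

Replacing $x$ by $-x$ and $h_i(s)$ by $-h_i(-s)$ gives the same bound for $X^-$. By (9) and (12),

$$\sum_tR(t)=O(\tau^3\Lambda^4I).$$

Finally, by (2), the migration in round $t$ satisfies

$$\sum_{ij\in E}|q_i-q_j|\le d\,\|q-\bar q\mathbf 1\|_1\le\tau\Lambda R(t).$$

Hence $M=O(\tau^4\Lambda^5I)$. ∎

## References

[1] R. Stanojevic, R. Shorten. "Distributed dynamic speed scaling". In Proc. of IEEE INFOCOM 2010.

[2] Y. C. Ho, L. Servi, R. Suri. "A class of center-free resource allocation algorithms". Large Scale Systems, vol. 1, 1980.

[3] L. Xiao, S. Boyd. "Optimal scaling of a gradient method for distributed resource allocation". J. Optimization Theory and Applications, vol. 129, 2006.

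[4] A. Nedić, A. Olshevsky, W. Shi. "Improved convergence rates for distributed resource allocation". arXiv:1706.05441.

[5] Y. Rabani, A. Sinclair, R. Wanka. "Local divergence of Markov chains and the analysis of iterative load-balancing schemes". In Proc. of FOCS 1998.

[6] T. Sauerwald, H. Sun. "Tight bounds for randomized load balancing on arbitrary network topologies". arXiv:1201.2715.

[7] H. Akbari, P. Berenbrink, R. Elsässer, D. Kaaser. "Discrete load balancing in heterogeneous networks with a focus on second-order diffusion". arXiv:1412.7018.

[8] R. Diekmann, A. Frommer, B. Monien. "Efficient schemes for nearest neighbor load balancing". Parallel Computing, vol. 25, 1999.

[9] C. Gupta, S. Balakrishnan, A. Ramdas. "Path length bounds for gradient descent and flow". J. Machine Learning Research, vol. 22, 2021.

[10] D. Coppersmith, P. Tetali, P. Winkler. "Collisions among random walks on a graph". SIAM J. Discrete Mathematics, vol. 6, 1993.

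[11] L. Florescu, Y. Peres, M. Z. Rácz. "Optimal control for diffusions on graphs". arXiv:1703.09892.

[12] J. Bergh, J. Löfström. "Interpolation spaces: an introduction". Springer, 1976.

[13] L. Levine, Y. Peres. "Scaling limits for internal aggregation models with multiple sources". J. d'Analyse Mathématique, vol. 111, 2010.

[14] D. Aldous, J. A. Fill. "Reversible Markov chains and random walks on graphs". Monograph, 2002, Chapters 2 and 3.
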